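# Heavy Ball Doubles the Power-Law Exponent for Tame Nonlinear Models and ReLU Networks with Small Smooth Targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** In linear least squares, a spectral measure of order $\lambda^\zeta$ near zero gives Gradient Descent the loss $n^{-\zeta}$, and a suitably scheduled Heavy Ball the loss $n^{-2\zeta}$. Velikanov and Yarotsky observed the same doubling in a neural network and asked whether it survives non-quadratic perturbations. We prove that it does for nonlinear models satisfying four tame estimates, provided that the target is small and $\zeta$ exceeds a critical exponent of the model. For targets with a two-sided power law, the nonlinear and linearized losses then agree up to a small relative error at every iteration. Neither convexity nor a spectral gap is assumed. Below the critical exponent the rate holds up to a finite horizon, which is optimal in this class of models.

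We verify the estimates for infinitely wide shallow ReLU networks in the mean-field scaling, with both layers trained on the population loss for uniform inputs on $\mathbb S^{d-1}$. For small targets, the doubled exponent persists forever when $\zeta>2+1/d$. If $\zeta\ge4$, a network with $m$ neurons has, with high probability, loss $O(n^{-2\zeta}+m^{-1}\log m)$ over a range of $n$ long enough to reach the second term.

**Keywords:** Heavy Ball, Gradient Descent, power-law spectrum, acceleration, nonlinear least squares, mean-field neural networks, tame estimates

## 1 Introduction

Training curves of large models often follow power laws. For linear models these laws are well understood. Suppose that the part of the target carried by kernel eigenvalues below $\lambda$ has squared norm of order $\lambda^\zeta$. Then Gradient Descent (GD) has loss of order $n^{-\zeta}$, and Heavy Ball (HB) with momentum $\beta_n\approx1-\mathrm{const}/n$ improves this to $n^{-2\zeta}$ (Nemirovskiy and Polyak, 1984; Brakhage, 1987; Velikanov and Yarotsky, 2024).

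Velikanov and Yarotsky (2024) also ran these algorithms on a shallow ReLU network and saw the exponent double there. They left open whether the accelerated rate can be proved for weakly non-quadratic problems. This question determines whether the spectral theory describes networks or only their linearizations.

Smallness of the nonlinearity cannot settle it. A perturbation made in the first few steps may fall into directions with arbitrarily small eigenvalues. It stays there for a very long time, while the unperturbed residual tends to zero. Indeed, Proposition 5.2 gives a model with an arbitrarily small quadratic term for which neither algorithm has any power rate. Momentum adds a second difficulty, since its damping vanishes as $n\to\infty$.

The missing condition is that the nonlinearity respect the scale of smoothness defined by the kernel. Under this condition HB behaves like a Nash–Moser iteration. By step $n$ it has fitted the eigenvalues above $n^{-2}$, and its nonlinear errors are too smooth to interfere with much smaller eigenvalues.

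**Our contribution.**

1. For tame models with small targets and $\zeta$ above a critical exponent, we prove that unmodified HB has loss $O(n^{-2\zeta})$ for all $n$. Under a two-sided power law we obtain matching lower bounds for HB and GD, with the coefficients of the linear theory up to a factor close to one.
2. Below the critical exponent we find how long the rate lasts. On some tame models no algorithm can reduce the loss by more than a further constant factor.
3. We prove that the shallow mean-field ReLU network on the sphere is tame. To our knowledge, this gives the first accelerated power-law rate for such a network that holds for all time. Like the known rates without momentum, it is a local result.
4. For $\zeta\ge4$ we transfer the HB rate to finite width, down to the sampling error $m^{-1}\log m$.

**Paper organization.** Section 2 introduces the assumptions, algorithms and network. Section 3 surveys the results and Section 4 states them. Section 5 examines the role of the assumptions. Related work and the main proofs are in the appendix.

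## 2 The setting

### 2.1 Problem definition and spectral assumptions

Let $\mathcal H,\widetilde{\mathcal H}$ be Hilbert spaces. Starting from $w_0=0$, we minimize
$$L(w)=\tfrac12\|F(w)-f_*\|^2,\qquad F(0)=0 .$$
Write $J(w):\mathcal H\to\widetilde{\mathcal H}$ for the Jacobian of $F$ and $K(w)=J(w)J(w)^\dagger$ for the tangent kernel. Put $J=J(0)$ and $K=K(0)$. We assume that $K$ is injective and $\|K\|\le1$.

The target obeys the spectral condition of Velikanov and Yarotsky (2024) for the initial kernel:
$$\rho((0,\lambda]):=\|\mathbf 1_{(0,\lambda]}(K)f_*\|^2\le Q\lambda^\zeta,\qquad 0<\lambda\le1. \tag{1}$$
For lower bounds we also assume that, for some $\kappa>0$,
$$\rho((0,\lambda])\ge\kappa Q\lambda^\zeta,\qquad 0<\lambda\le1. \tag{2}$$
We measure the smoothness of outputs by $\|f\|_s=\|K^{-s/2}f\|$.

**Definition 2.1.** Let $1\le s_0<s_1$ and $C_0\ge1$. Let a linear subspace $X\subset\mathcal H$ carry norms $|\cdot|_s$, $0\le s\le s_1$, such that
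$$|w|_0=\|w\|,\qquad |w|_s\le C_0\|w\|^{1-s/s_1}|w|_{s_1}^{s/s_1}.$$
Put $U=\{w\in X:|w|_{s_0}\le1/C_0\}$. The model is *tame with indices $s_0,s_1$* if, for all $w,w'\in U$,
$$F(w')-F(w)=\int_0^1J(w+\tau(w'-w))(w'-w)\,d\tau$$
and the following estimates hold:

- **(T1)** $\|J(w)-J(w')\|\le C_0|w-w'|_{s_0-1}$.
- **(T2)** $|\langle(K(w)-K)f,f\rangle|\le C_0|w|_{s_0}\langle Kf,f\rangle$ for all $f$.
- **(T3)** $\|F(w)\|_{s_1+1}\le C_0|w|_{s_1}$.
- **(T4)** If $\|f\|_{s_1-1}<\infty$, then $J(w)^\dagger f\in X$ and $|J(w)^\dagger f|_{s_1}\le C_0\big(\|f\|_{s_1-1}+|w|_{s_1}\|f\|_{s_0-1}\big)$.

We call $\zeta_c=s_0+1$ the *critical exponent*.

Conditions (T1) and (T2) control the motion of the Jacobian and of the kernel. Conditions (T3) and (T4) say that the model and its adjoint Jacobian each gain one unit of smoothness. The strong norm $|w|_{s_1}$ enters them linearly, and it may grow without bound during training.

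### 2.2 Optimization algorithms

Both algorithms have the form
$$v_{n+1}=\beta_nv_n-\alpha_nJ(w_n)^\dagger r_n,\qquad w_{n+1}=w_n+v_{n+1},\qquad r_n=F(w_n)-f_*, \tag{3}$$
with $v_0=0$. To each we attach a clock $t_n$.

**Gradient Descent.** Here $\beta_n=0$, $\alpha_n=\alpha\in(0,2)$ and $t_n=\sqrt{n+1}$.

**Heavy Ball.** Here $t_n=n+1$, $\alpha_n>0$, $0\le\beta_n<1$, and
$$\alpha_n\to\alpha\in(0,4),\qquad \alpha_{n+1}-\alpha_n=O(n^{-2}),\qquad \beta_n=1-\frac{2\gamma}{n}+O(n^{-2}),\qquad\gamma>\zeta. \tag{4}$$
This includes the Jacobi schedules of Velikanov and Yarotsky (2024) with $a>\zeta-\frac12$ and $r<2$, in their notation, and the simplified schedules with constant learning rate.

A superscript $0$ denotes the same algorithm applied to the linear model $w\mapsto Jw$. Its loss is $L_n^0=\frac12\|r_n^0\|^2$.

### 2.3 The shallow ReLU network

Let $d\ge2$ and let inputs be uniform on $\mathbb S=\mathbb S^{d-1}$. Neurons are labeled by $(\varsigma,\theta)\in\Omega=\{\pm1\}\times\mathbb S$. All integrals over $\mathbb S$ and $\Omega$ use uniform probability measures.

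A neuron has an outer weight $a\in\mathbb R$ and an inner weight $u\in\mathbb R^d$, initialized at its label. The parameter is the displacement field $w=(a-\varsigma,u-\theta)\in\mathcal H=L^2(\Omega;\mathbb R^{1+d})$, and
$$F(w)(x)=\int_\Omega a\,(u\cdot x)_+ . \tag{5}$$
Every such output is the sum of an even function and a linear function. We therefore take $\widetilde{\mathcal H}\subset L^2(\mathbb S)$ to be the space of these sums.

The network of width $m$ replaces (5) by the average over $m$ independent uniform labels. Its squared parameter norm is $\frac1m\sum_i|w^i|^2$, so its Euclidean learning rate is $m\alpha_n$. This is the mean-field scaling, in which the nonlinearity does not disappear as $m\to\infty$.

Constants $C,c>0$ may depend on $\zeta,s_0,s_1,C_0,d$ and the schedule. They never depend on $n$, $m$ or $Q$.

## 3 Overview of results

The table summarizes our HB bounds. All entries assume (1) with sufficiently small $Q$. The first two also require $|\zeta-s_1|<1$.

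| Model | Exponent | Loss | Range of $n$ |
|---|---|---|---|
| tame | $\zeta>\zeta_c$ | $O(Qn^{-2\zeta})$ | all $n$ |
| tame | $\zeta<\zeta_c$ | $O(Qn^{-2\zeta})$ | $n\le cQ^{-1/(2(\zeta_c-\zeta))}$ |
| ReLU, infinite width | $\zeta>2+1/d$ | $O(Qn^{-2\zeta})$ | all $n$ |
| ReLU, width $m$ | $\zeta\ge4$ | $O(Qn^{-2\zeta}+\frac{\log m}m)$, with high probability | $n\le c(m/\log m)^{1/8}$ |

**Relative accuracy of the linearization.** We compare the nonlinear and linear residuals on the scale $\sqrt Q\,t_n^{-\zeta}$ of the residual itself. This transfers lower bounds and coefficients as well as upper bounds.

**No upper limit on the exponent.** The ReLU network is tame with arbitrarily large $s_1$. Hence the doubling holds for arbitrarily large $\zeta$, with a smallness threshold depending on $\zeta$.

**The method.** To estimate step $N$, we freeze the Jacobian at $w_N$ and restart the linear analysis from a much earlier step $n$. Components with eigenvalues above $t_n^{-2}$ are strongly damped between the two steps. Near the eigenvalue $t_N^{-2}$, the residual at step $n$ is still essentially $-f_*$, because $F(w_n)$ is smooth. The tame estimates provide this smoothness, and (T2) lets us compare the spectral decompositions of $K$ and $K(w_N)$.

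## 4 Upper and lower bounds: detailed results

### 4.1 Tame models

The strength of the nonlinearity at step $n$ is measured by
$$\delta_n=\sqrt Q\times\begin{cases}1,&\zeta>\zeta_c,\\ \log(n+2),&\zeta=\zeta_c,\\ t_n^{\zeta_c-\zeta},&\zeta<\zeta_c.\end{cases} \tag{6}$$

**Theorem 4.1** (proof in Appendix C). *Let $F$ be tame with indices $s_0,s_1$, and let (1) hold with $|\zeta-s_1|<1$. For GD and for HB there are $C,c>0$ such that, whenever $\delta_n\le c$, the iterates $w_0,\dots,w_n$ lie in $U$ and*
$$L(w_n)\le CQ\,t_n^{-2\zeta},\qquad\|r_n-r_n^0\|\le C\delta_n^{\,c}\sqrt Q\,t_n^{-\zeta}. \tag{7}$$

**Corollary 4.2** (proof in Appendix C). *Assume in addition that $\zeta>\zeta_c$ and that (2) holds. If $Q$ is sufficiently small, depending also on $\kappa$, then*
$$\sup_{n\ge0}\Big|\frac{L(w_n)}{L_n^0}-1\Big|\le C\kappa^{-1/2}Q^{c}.$$
*Moreover, $L(w_n)=\Theta(Qn^{-\zeta})$ for GD and $L(w_n)=\Theta(Qn^{-2\zeta})$ for HB.*

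### 4.2 ReLU networks of infinite width

**Theorem 4.3** (proof in Appendix D). *Train the network (5) by GD or HB on a target $f_*\in\widetilde{\mathcal H}$ satisfying (1).*

1. *If $\zeta>2+1/d$ and $Q$ is sufficiently small, then (7) holds for all $n$ with $\delta_n=\sqrt Q$. If (2) also holds and $Q$ is small depending on $\kappa$, then the conclusions of Corollary 4.2 hold.*
2. *If $3/d<\zeta\le2+1/d$, fix any $\zeta'>2+1/d$ and put $\delta_n=\sqrt Q\,t_n^{\zeta'-\zeta}$. Then (7) holds whenever $\delta_n\le c$, with constants depending also on $\zeta'$.*

A target in the Sobolev space $H^\sigma(\mathbb S)$ satisfies (1) with $\zeta=2\sigma/d$. Part 1 thus gives HB the rate $O(n^{-4\sigma/d})$ for all sufficiently small targets in $H^\sigma\cap\widetilde{\mathcal H}$, when $\sigma>d+\frac12$.

Smallness can be traded for an output scale. Multiplying the network by $\Gamma$ and dividing the learning rates by $\Gamma^2$ amounts to replacing $f_*$ by $f_*/\Gamma$. So for every target satisfying (1) with $\zeta>2+1/d$, one finite $\Gamma$ gives the accelerated rate at all iterations.

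### 4.3 ReLU networks of finite width

**Theorem 4.4** (proof in Appendix E). *Let (1) hold with $\zeta\ge4$ and sufficiently small $Q$. Let $\widehat r_n$ and $r_n$ be the HB residuals of the networks of width $m\ge2$ and of infinite width. With probability at least $1-1/m$, for all $n\le c(m/\log m)^{1/8}$,*
$$\|\widehat r_n-r_n\|\le C\sqrt{\frac{\log m}m},\qquad \tfrac12\|\widehat r_n\|^2\le C\Big(Q(n+1)^{-2\zeta}+\frac{\log m}m\Big).$$

Since $2\zeta\ge8$, the first term falls to the order of the second within this range. Loss $\varepsilon$ is therefore reached with $O(\varepsilon^{-1}\log\varepsilon^{-1})$ neurons in $O(\varepsilon^{-1/(2\zeta)})$ steps.

## 5 The role of the assumptions

Both examples in this section use $\mathcal H=\widetilde{\mathcal H}=\ell^2$, coordinates $w^{(k)}$ with $k\ge0$, and $\omega_k=2^{-k}$.

For $\zeta<\zeta_c$, Theorem 4.1 stops at a loss of order $Q^{\zeta_c/(\zeta_c-\zeta)}$. This level cannot be improved in general.

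**Proposition 5.1.** *For all $1\le s_0<s_1$ there is a tame model with the following property. For every $0<\zeta<\zeta_c$ and $0<Q\le1$, some target satisfies (1) and has $\inf_wL(w)\ge cQ^{\zeta_c/(\zeta_c-\zeta)}$.*

*Proof.* Put
$$|w|_s^2=\sum_k\omega_k^{-2s}(w^{(k)})^2,\qquad F(w)^{(k)}=\omega_k^{s_0+1}\tanh(\omega_k^{-s_0}w^{(k)}).$$
The Jacobian is diagonal with entries $\omega_k\tanh'(\omega_k^{-s_0}w^{(k)})$. Conditions (T1)–(T4) follow because $\tanh'$ is bounded and Lipschitz, with $\tanh'(0)=1$.

The target $f_*^{(k)}=\sqrt{Q(1-4^{-\zeta})}\,\omega_k^\zeta$ satisfies (1). For every $w$ we have $|F(w)^{(k)}|\le\omega_k^{\zeta_c}$, which is at most $f_*^{(k)}/2$ once $\omega_k^{\zeta_c-\zeta}\le c\sqrt Q$. The first such coordinate gives the bound. ∎

Tameness cannot be replaced by ordinary smoothness, even when $\inf L=0$.

**Proposition 5.2.** *Let $\eta,Q>0$, and put $F(w)^{(0)}=w^{(0)}$ and $F(w)^{(k)}=\omega_kw^{(k)}+\eta(w^{(0)})^2/k$ for $k\ge1$. The target $f_*=(\sqrt Q,0,0,\dots)$ satisfies (1) for every $\zeta$. Nevertheless, for GD and HB, there is no $\xi>0$ with $L(w_n)=O(n^{-\xi})$.*

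*Proof.* We may suppose that $L(w_n)\to0$. Then the residuals are bounded and $w_n^{(0)}\to\sqrt Q$. For $k\ge1$ the $k$-th partial derivative of $L$ is $\omega_kr^{(k)}$, so (3) gives $w_n^{(k)}=O(\omega_kn^2)$ uniformly in $k$. Take $k=\lceil2\log_2n\rceil$. Then $\omega_kw_n^{(k)}=O(n^{-2})$, and hence $|r_n^{(k)}|=\Omega(1/\log n)$. ∎

## 6 Conclusion

For small targets above the critical exponent, the doubling of the loss exponent by momentum extends from linear models to tame nonlinear ones, including shallow mean-field ReLU networks. The algorithm needs no restarts, projections or added regularization.

Three restrictions remain. First, the results are local and do not describe large changes of the kernel. Second, the critical exponent is sharp for the class of tame models, but we do not know whether $2+1/d$ is sharp for the ReLU network. Third, we use population gradients for uniform inputs. In particular, the theorems do not cover the MNIST experiment that prompted the question.

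## Appendix A. Related work

**Power laws for linear models.** The accelerated rates go back to Nemirovskiy and Polyak (1984) and Brakhage (1987). Condition (1), the schedules and our question come from Velikanov and Yarotsky (2024). Yarotsky (2025) and De Sa et al. (2026) study stochastic gradients in this setting, with quadratic losses.

**Lazy training.** The uniform-in-time linearization theorem of Chizat, Oyallon and Bach (2019) for overparameterized models assumes a surjective Jacobian. The accelerated rate of Wang, Lin and Abernethy (2021) for wide ReLU networks likewise uses a positive smallest eigenvalue. Gentile and Welper (2022) work without a gap by coupling a weak and a strong norm, an idea we also use. Their result concerns gradient flow and has a width-dependent error floor.

**Mean-field training.** The closest work is Chizat, Colombo, Colombo and Fernández-Real (2026). They prove local polynomial rates for the gradient flow of infinitely wide shallow ReLU networks by propagating Sobolev regularity. Our GD statements are a discrete-time counterpart near the uniform initialization, and we include them to make the comparison with HB exact. Krichene, Caluya and Halder (2020) and Wu, Kungurtsev and Mondelli (2023) prove convergence results for mean-field momentum dynamics without accelerated rates. Our finite-width argument uses the standard coupling of neurons. Controlling that coupling through the local Hessian follows Glasgow, Wu and Bruna (2025).

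**Nonlinear inverse problems and tame estimates.** Hanke, Neubauer and Scherzer (1995) obtain GD rates corresponding to $1<\zeta\le2$ under a range condition on the Jacobian. Hubmer and Ramlau (2017) prove convergence of momentum variants. Estimates linear in the strong norm, and bootstraps that let this norm grow, come from Nash–Moser theory (Moser, 1966; Hörmander, 1976). There, smoothing operators and inverse Jacobians are built into the iteration. Here the optimizer supplies both implicitly.

## Appendix B. Linear estimates

Throughout the proofs, $\epsilon=\sqrt Q$ and $\ell_n=(n+1)/t_n$. Thus $\ell_n=1$ for HB and $\ell_n=t_n$ for GD. Set $q=\min(\gamma,s_1+1)$ for HB and $q=s_1+1$ for GD. In both cases $\zeta<q<\zeta+2$.

Iterating (3) gives
$$v_n=-\sum_{j<n}c_{nj}J(w_j)^\dagger r_j,\qquad c_{nj}=\alpha_j\prod_{j<i<n}\beta_i .$$
For HB, $c_{nj}\le C(t_j/t_n)^{2\gamma}$. For GD only $c_{n,n-1}$ is nonzero. Consequently
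$$\sum_{j<n}c_{nj}t_j^b\le C_b\,\frac{t_n^{b+1}}{\ell_n}\quad(b\ge-\zeta-1), \tag{8}$$
$$\sum_{j\le n}\frac{t_j^b}{\ell_j}\le C_b\,t_n^{b+1}\quad(b>-1). \tag{9}$$
For $t\ge1$ let $P_t=\mathbf 1_{(0,t^{-2}]}(K)$. Summing (1) over dyadic intervals gives
$$\|P_tf_*\|_s\le C_s\epsilon t^{s-\zeta}\quad(s<\zeta),\qquad\|(1-P_t)f_*\|_s\le C_s\epsilon t^{s-\zeta}\quad(s>\zeta). \tag{10}$$

**Lemma B.1.** *Let $\bar J$ be an operator with $\|\bar J\|\le1+c$, for a sufficiently small $c$, and put $\bar K=\bar J\bar J^\dagger$. Let $n<N$, where $n=0$ or $t_N\ge2t_n$. Suppose that, for $n\le j<N$,*
$$v_{j+1}=\beta_jv_j-\alpha_j\bar J^\dagger r_j+\chi_j,\qquad r_{j+1}=r_j+\bar Jv_{j+1}+\xi_j, \tag{11}$$
$$\|\chi_j\|\le\mathcal E\,\frac{N-j}{Nt_N},\qquad\|\xi_j\|\le\frac{\mathcal E}N. \tag{12}$$
*With $h(\lambda)=\big(\frac{1+t_n^2\lambda}{1+t_N^2\lambda}\big)^{q/2}$, we have*
$$\|r_N\|+\ell_N\|v_N\|\le C\big(\|h(\bar K)r_n\|+\ell_n\|h(\bar J^\dagger\bar J)v_n\|+\mathcal E\big).$$
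*For HB, condition (12) can be replaced by $\sum_j(\|\chi_j\|+\|\xi_j\|)\le\mathcal E$.*

*Proof.* By polar decomposition and the spectral theorem, the homogeneous system reduces to scalars, with $\bar J$ replaced by $\omega\in[0,1+c]$. The case $\omega=0$ is immediate.

*HB.* The step matrix $S_j$, acting on $x=(r,v)$, has determinant $\beta_j$. Define
$$\mathcal Q_j(x)=\omega^{-1}\det(S_jx,x)=\alpha_jr^2+\beta_jv^2+\Big(\frac{1-\beta_j}\omega-\alpha_j\omega\Big)rv .$$
Then $\mathcal Q_j(S_jx)=\beta_j\mathcal Q_j(x)$.

Since $\alpha\omega^2$ stays away from $4$, there is a constant $C_2$ such that $\mathcal Q_j$ is uniformly equivalent to $r^2+v^2$ when $j\omega\ge C_2$. In that range, (4) gives $\mathcal Q_{j+1}\le(1+C/(j^2\omega))\mathcal Q_j$, and the product of these factors is bounded. Between two indices $i<j$ in this range, the norm is thus multiplied by at most $C(t_i/t_j)^\gamma$.

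There are at most $C_2/\omega+1$ earlier steps, and each has $\|S_j\|\le1+C\omega$. Hence, from any starting index $n$, the propagator has norm at most
$$C\Big(\frac{1+t_n\omega}{1+t_N\omega}\Big)^\gamma\le Ch(\omega^2)\le C.$$
Variation of constants now bounds the forced part by $C\sum_j(\|\chi_j\|+\|\xi_j\|)\le C\mathcal E$.

*GD.* We have $|1-\alpha\omega^2|\le e^{-c\omega^2}$ and $N-n\ge t_N^2/2$. The homogeneous solution therefore obeys $|r_N|+t_N|v_N|\le C(1+t_N\omega)^{-q}|r_n|$.

For the forced part, use $\|\bar K^b(1-\alpha\bar K)^k\|\le C(k+1)^{-b}$ for $b=0,\frac12,1$. This gives
$$\|r_N\|\le C\sum_j\Big(\|\xi_j\|+\frac{\|\chi_j\|}{\sqrt{N-j}}\Big)\le C\mathcal E,\qquad\|v_N\|\le C\sum_j\Big(\frac{\|\xi_j\|}{\sqrt{N-j}}+\frac{\|\chi_j\|}{N-j}\Big)\le\frac{C\mathcal E}{t_N}.\qquad∎$$

**The linear trajectory.** Write $r_n^0=-p_n(K)f_*$, where $p_n$ is the residual polynomial. The scalar estimates above give $|p_n(\lambda)|\le C(1+t_n^2\lambda)^{-q/2}$. Put $g_n^0=\sum_{j<n}c_{nj}r_j^0$, so that
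$$v_n^0=-J^\dagger g_n^0,\qquad Jw_n^0=-K\sum_{j\le n}g_j^0 .$$
Splitting $f_*$ by $P_{t_n}$ and using (10) gives $\|r_n^0\|_s\le C\epsilon t_n^{s-\zeta}$ for $0\le s\le s_1-1$. Together with Lemma B.1, (8) and (9), this yields
$$\|r_n^0\|+\ell_n\|v_n^0\|\le C_1\epsilon t_n^{-\zeta},\qquad\|Jw_n^0\|_{s_1+1}\le C\epsilon t_n^{s_1+1-\zeta},\qquad|1-p_n(\lambda)|\le C\lambda t_n^2. \tag{13}$$

## Appendix C. Proof of Theorem 4.1 and Corollary 4.2

Fix $B=2C_1+1$, with $C_1$ from (13). We argue by induction on $N$. Suppose that $\delta:=\delta_N$ is small and that
$$w_j\in U,\qquad\|r_j\|+\ell_j\|v_j\|\le B\epsilon t_j^{-\zeta}\qquad(j<N). \tag{14}$$
The case $j=0$ follows from (1). Constants below may depend on $B$. We write $J_j=J(w_j)$ and note that $\|J(w)\|\le\sqrt2$ on $U$, by (T2). From (6),
$$\epsilon t_j^{s_0+1-\zeta}\le C\delta\quad(j\le N),\qquad\epsilon\sum_{j\le N}t_j^{s_0-\zeta}/\ell_j\le C\delta. \tag{15}$$

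### C.1 Decay implies regularity

**Lemma C.1.** *Under (14), for sufficiently small $\delta$, all $j\le N$ and $0\le s\le s_1$,*
$$\ell_j|v_j|_s\le C\epsilon t_j^{s-\zeta},\qquad|w_j|_{s_1}\le C\epsilon t_j^{s_1+1-\zeta},\qquad|w_j|_{s_0}\le C\delta. \tag{16}$$
*In particular, $w_N\in U$. Also $\|r_j\|_s\le C\epsilon t_j^{s-\zeta}$ for $j<N$ and $0\le s\le s_1-1$.*

*Proof.* Let $A,W\ge1$ be constants to be chosen. Suppose that $|w_i|_{s_1}\le W\epsilon t_i^{s_1+1-\zeta}$ for all $i<j$. Split $r_i$ by $P_{At_i}$. For $0\le s\le s_1-1$, estimates (14), (10) and (T3) give
$$\|r_i\|_s\le(At_i)^s\|r_i\|+\|P_{At_i}f_*\|_s+(At_i)^{s-s_1-1}\|F(w_i)\|_{s_1+1}\le CD\,\epsilon t_i^{s-\zeta},$$
where $D=A^{s_1}+WA^{-2}$ and $C$ is independent of $A,W$.

Insert this into (T4) with $s=s_1-1$ and $s=s_0-1$. By (15),
$$|J_i^\dagger r_i|_{s_1}\le CD(1+W\delta)\,\epsilon t_i^{s_1-1-\zeta}.$$
If $W\delta\le1$, then (8) and (9) imply
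$$\ell_i|v_i|_{s_1}\le CD\epsilon t_i^{s_1-\zeta}\quad(i\le j),\qquad|w_j|_{s_1}\le C_3D\epsilon t_j^{s_1+1-\zeta},$$
where $C_3\ge1$ is independent of $A,W$. Choose $A^2=2C_3$ and $W=2C_3A^{s_1}$. Then $C_3D=W$, so this inner induction closes. It proves the bounds in the norm $|\cdot|_{s_1}$ and the bound on $\|r_j\|_s$.

Interpolation with (14) gives the first bound in (16) for $j<N$. To include $j=N$ we need $\ell_N\|v_N\|\le C\epsilon t_N^{-\zeta}$. For HB, or for $N=1$, this follows directly from (3). For GD with $N\ge2$, it follows from
$$v_N=v_{N-1}-\alpha(J_{N-1}-J_{N-2})^\dagger r_{N-2}-\alpha J_{N-1}^\dagger(r_{N-1}-r_{N-2}).$$
Indeed, $\|r_{N-1}-r_{N-2}\|\le\sqrt2\|v_{N-1}\|$, while (T1) and (15) give $\|J_{N-1}-J_{N-2}\|\le C\delta/t_N$.

Finally, summing $|v_j|_{s_0}$ and using (15) gives the last bound in (16). ∎

### C.2 Regularity implies decay

Put $\bar J=J(w_N)$, $\bar K=K(w_N)$, and
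$$M=\delta^{-1/(q+3)}\ge2,\qquad\mathcal E=M^{\zeta-q}\epsilon t_N^{-\zeta}=\delta M^{\zeta+3}\epsilon t_N^{-\zeta}.$$
If $t_N\ge M$, let $n$ be the last index with $t_n\le t_N/M$. Let $\bar P$ denote the spectral projections of $\bar K$ and $\bar J^\dagger\bar J$ onto $[0,t_n^{-2}]$, on their respective spaces. If $t_N<M$, set $n=0$ and $\bar P=I$.

In both cases $\bar P$ commutes with the system (11), and
$$t_N\le2Mt_n,\qquad N+1\le4M^2(n+1),\qquad\|\bar K^{1/2}\bar P\|\le2/t_n. \tag{17}$$

**Step 1: comparing the kernels.** By (T2) and (16), $(1-C\delta)K\preceq\bar K\preceq(1+C\delta)K$. For each fixed $b>0$ it follows that
$$\|(1+t^2\bar K)^{-b}-(1+t^2K)^{-b}\|\le C_b\delta\qquad\text{for all }t>0. \tag{18}$$
For $b\le1$, invert the operator inequalities and apply the Löwner–Heinz inequality. For larger $b$, write the operators as integer powers of those with a smaller exponent.

Polarizing (T2) and using (17) also gives
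$$\|\bar P(\bar K-K)g\|\le C\delta\,t_n^{-1}\|J^\dagger g\|. \tag{19}$$

**Step 2: two solutions of the frozen system.** Let $\widetilde J_j$ be the average of $J(\cdot)$ over the segment $[w_j,w_{j+1}]$. Then $r_{j+1}=r_j+\widetilde J_jv_{j+1}$. By (T1), (16) and (15), for $j<N$,
$$\|J_j-\bar J\|+\|\widetilde J_j-\bar J\|\le C\delta\sum_{j<i\le N}\frac1{(i+1)t_i}\le\frac{C\delta}{t_j}\min\Big(1,\frac{N-j}{j+1}\Big). \tag{20}$$
The nonlinear trajectory $(r_j,v_j)$ solves (11) with
$$\chi_j=-\alpha_j(J_j-\bar J)^\dagger r_j,\qquad\xi_j=(\widetilde J_j-\bar J)v_{j+1}.$$
By (14), (16), (17) and (20), these terms satisfy (12) on $[n,N)$ with $C\mathcal E$ in place of $\mathcal E$.

Next put $\bar v_j=-\bar J^\dagger g_j^0$. The pair $(r_j^0,\bar v_j)$ solves (11) with $\chi_j=0$ and $\xi_j=(\bar K-K)g_{j+1}^0$. By (19), (13) and (17), its projected forcing satisfies, for $j\ge n$,
$$\|\bar P\xi_j\|\le C\delta t_n^{-1}\|v_{j+1}^0\|\le\frac{C\delta\epsilon t_n^{-\zeta}}{n+1}\le\frac{C\mathcal E}N.$$

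**Step 3: small eigenvalues.** We claim that
$$\|\bar P(r_N-r_N^0)\|+\ell_N\|\bar P(v_N-\bar v_N)\|\le C\mathcal E. \tag{21}$$
Apply Lemma B.1 to the projected difference of the two solutions. If $n=0$, its initial value vanishes and (21) follows.

Otherwise put $\bar H=(1+t_N^2\bar K)^{-q/2}$. On the range of $\bar P$, the operator $h(\bar K)$ is bounded by $2^{q/2}\bar H$.

The target cancels in the difference $r_j-r_j^0=F(w_j)-Jw_j^0$. By (14), (16), (T3) and (13), we have $\|r_j-r_j^0\|_s\le C\epsilon t_j^{s-\zeta}$ for $s=0$ and $s=s_1+1$. By interpolation the same holds for $s=q$. Using (18), we obtain, for $j\le n$,
$$\|\bar H(r_j-r_j^0)\|\le C\epsilon\big(\delta t_j^{-\zeta}+t_N^{-q}t_j^{q-\zeta}\big). \tag{22}$$
At $j=n$ the right side is at most $C\mathcal E$. This bounds the initial residual term in Lemma B.1.

For the initial velocity, write
$$v_n-\bar v_n=-\bar J^\dagger\sum_{j<n}c_{nj}(r_j-r_j^0)-\sum_{j<n}c_{nj}(J_j-\bar J)^\dagger r_j .$$
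Its contribution in Lemma B.1 is at most
$$\frac{C\ell_n}{t_n}\sum_{j<n}c_{nj}\|\bar H(r_j-r_j^0)\|+C\ell_n\delta\epsilon\sum_{j<n}c_{nj}t_j^{-\zeta-1}.$$
By (22) and (8), this is at most $C\epsilon(\delta t_n^{-\zeta}+t_N^{-q}t_n^{q-\zeta})\le C\mathcal E$. This proves (21).

**Step 4: large eigenvalues.** This step is needed only when $t_N\ge M$. For $\lambda>t_n^{-2}$ we have $h(\lambda)\le C(t_n/t_N)^q$. Lemma B.1 and (14) give
$$\|(1-\bar P)r_N\|+\ell_N\|(1-\bar P)v_N\|\le C\mathcal E.$$
For the linear residual, (18) gives
$$\|(1-\bar P)r_N^0\|\le2\big\|\big(1-(1+t_n^2\bar K)^{-1}\big)r_N^0\big\|\le C\delta\|r_N^0\|+2\|\min(1,t_n^2K)r_N^0\|.$$
Since $q-2<\zeta<q$, the bound on $p_N$ and (10) show that the last norm is at most
$$Ct_N^{-q}\big(t_n^2\|P_{t_n}f_*\|_{q-2}+\|(1-P_{t_n})f_*\|_q\big)\le C\epsilon t_N^{-q}t_n^{q-\zeta}\le C\mathcal E.$$

**Step 5: closing the induction.** Step 1 implies $\|\bar v_N\|\le2\|v_N^0\|$. Steps 3 and 4 therefore give
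$$\|r_N-r_N^0\|\le C\mathcal E,\qquad\|r_N\|+\ell_N\|v_N\|\le2C_1\epsilon t_N^{-\zeta}+C\mathcal E,$$
where $\mathcal E=\delta^{(q-\zeta)/(q+3)}\epsilon t_N^{-\zeta}$. For $\delta$ below a constant independent of $N$, the second inequality extends (14) to $j=N$. Since $\delta_N$ is nondecreasing, the induction proves Theorem 4.1. ∎

**Proof of Corollary 4.2.** By (13), $p_n\ge\frac12$ on $(0,ct_n^{-2}]$. Condition (2) then gives $\|r_n^0\|\ge c\sqrt{\kappa Q}\,t_n^{-\zeta}$. Divide the second estimate in (7) by this bound, and use the upper bound in (13). ∎

## Appendix D. Proof of Theorem 4.3

### D.1 The kernel and the scales

For $f\in\widetilde{\mathcal H}$ define the $1$-homogeneous function $\varphi_f(u)=\int_{\mathbb S}(u\cdot x)_+f(x)\,dx$. It is $C^1$ away from the origin, and $\langle F(w),f\rangle=\int_\Omega a\,\varphi_f(u)$. This gives the integral identity in Definition 2.1, with
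$$J(w)^\dagger f=G_f(a,u):=\big(\varphi_f(u),\,a\nabla\varphi_f(u)\big). \tag{23}$$

Let $R$ be the integral operator on $\mathbb S$ with kernel $(\theta\cdot x)_+$. It acts on spherical harmonics of degree $l$ by a scalar $\mu_l$. This scalar vanishes for odd $l\ge3$, and satisfies $|\mu_l|\asymp(1+l)^{-d/2-1}$ for all other $l$ (Bach, 2017, Appendix D).

By (23), the eigenvalues of $K$ on $\widetilde{\mathcal H}$ are $\mu_l^2(2+l(l+d-2))\asymp(1+l)^{-d}$. Their sum, with multiplicities, is $\frac12+\frac1{2d}\le1$. Consequently
$$\|f\|_s\asymp\|f\|_{H^{sd/2}}\asymp\|\varphi_f\|_{H^{(s+1)d/2+1}}, \tag{24}$$
where all norms of $\varphi_f$ are taken on $\mathbb S$.

Put $|w|_s=\|w\|_{H^{sd/2}}$. Let $k$ be the largest integer strictly below $(\zeta+1)d/2$, and set $s_1=2k/d$ and $X=H^k$. Then $|s_1-\zeta|<1$. Since $\zeta>3/d$, we also have $s_1>1+1/d$.

We show that the network is tame for every $s_0\in(1+1/d,s_1)$. Both parts of Theorem 4.3 then follow from Section 4.1 by taking $s_0$ close enough to $1+1/d$.

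Sobolev embedding on the $(d-1)$-dimensional sphere gives
$$\|w\|_{C^1}\le C|w|_{s_0},\qquad\|\varphi_f\|_{C^2}\le C\|f\|_{s_0-1}. \tag{25}$$
Take $C_0$ large. For $w\in U$, the map $T=u/|u|$ is then a diffeomorphism of $\mathbb S$ on each of the two sheets of $\Omega$. Its Jacobian determinant, $|u|$ and $|a|$ all equal $1+O(|w|_{s_0})$. In particular, composition with $T$ changes each $L^p$ norm by a bounded factor.

We prove the estimates for smooth $w$ and $f$. The general case follows by approximation.

### D.2 Conditions (T1) and (T2)

By homogeneity,
$$\langle K(w)f,f\rangle=\int_\Omega|u|^2\varphi_f(T)^2+a^2|\nabla\varphi_f(T)|^2 .$$
Changing variables by $T$ proves (T2).

For (T1), set $p=2(d-1)$ and $1/p'=1/2-1/p$. Differentiate (23) along the segment from $w$ to $w'$, which lies in $U$. Hölder's inequality and the change of variables give
$$\|(J(w)-J(w'))^\dagger f\|\le C\|w-w'\|_{L^{p'}}\|\varphi_f\|_{W^{2,p}}.$$
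On $\mathbb S$ we have the embeddings $H^{d/2+1}\subset W^{2,p}$ and $H^\sigma\subset L^{p'}$ for $\sigma>\frac12$. Since $(s_0-1)d/2>\frac12$, estimate (24) bounds the right side by $C|w-w'|_{s_0-1}\|f\|$.

### D.3 Conditions (T3) and (T4)

Work in a finite atlas. The Gagliardo–Nirenberg inequality states that $\|D^ih\|_{L^{2l/i}}\le C\|h\|_\infty^{1-i/l}\|h\|_{H^l}^{i/l}$ for $0\le i\le l$ (Taylor, 2011, Chapter 13, §3). With Hölder's inequality it gives
$$\Big\|\prod_\nu D^{i_\nu}h_\nu\Big\|_{L^2}\le C\sum_\nu\|h_\nu\|_{H^l}\prod_{\nu'\ne\nu}\|h_{\nu'}\|_\infty\qquad\Big(\sum_\nu i_\nu\le l\Big). \tag{26}$$
This remains true if a factor on the left is composed with $T$. By the chain rule, it also gives $\|DT\|_{H^{k-1}}\le C(1+\|w\|_{H^k})$.

A derivative of $g\circ T$ of order $1\le j\le k$ is a sum of products $((D^iDg)\circ T)\prod_\nu D^{i_\nu}DT$, with $i+\sum_\nu i_\nu=j-1$. Using (26) and $\|g\|_{C^1}\le C\|g\|_{H^k}$, we obtain
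$$\|g\circ T\|_{H^k}\le C\big(\|g\|_{H^k}+\|g\|_{C^1}\|w\|_{H^k}\big).$$
By (26), the same bound holds after multiplication by $a$ or $|u|$. Take $g=\varphi_f$ and $g=\nabla\varphi_f$. Then (23)–(25) give (T4).

For (T3), put $h=a|u|/\operatorname{Jac}T-\varsigma$ on the sheet $\varsigma$. This sheet contributes $\frac12R[\varsigma+h\circ T^{-1}]$ to $F(w)$, and the two constant terms cancel.

The function $h$ depends smoothly on $(\theta,w,Dw)$ and vanishes when $w$ and $Dw$ do. Hence $\|h\|_\infty\le C\|w\|_{C^1}$ and, by (26), $\|h\|_{H^{k-1}}\le C\|w\|_{H^k}$.

After composition with $T$, a derivative of $h\circ T^{-1}$ of order $j$ is a sum of products $D^ih\prod_\nu D^{i_\nu}DT$ with bounded coefficients and $i+\sum_\nu i_\nu=j$. Thus
$$\|h\circ T^{-1}\|_{H^{k-1}}\le C\big(\|h\|_{H^{k-1}}+\|h\|_\infty(1+\|w\|_{H^k})\big)\le C\|w\|_{H^k}.$$
Since $R$ maps $H^{k-1}$ boundedly into $H^{k+d/2}$, (T3) follows from (24). ∎

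## Appendix E. Proof of Theorem 4.4

Put $\varrho=\sqrt{\log m/m}$ and $N=\lfloor c_1\varrho^{-1/4}\rfloor$, where $c_1$ is a small constant. Let $F_m$ and $J_m$ be the finite network and its Jacobian. When they are applied to a field on $\Omega$, that field is restricted to the sampled labels. The norm $\|\cdot\|_\infty$ is the supremum over neurons.

Choose $s_0<2$ in Appendix D and put $\vartheta=1/(2d)$. Sobolev embedding gives $\|v\|_\infty\le C|v|_{1-\vartheta}$. Since $\zeta\ge4$, Lemma C.1 and (25) show that the infinite-width trajectory satisfies
$$\|v_j\|_\infty\le C\epsilon t_j^{-3-\vartheta},\qquad\|\varphi_{r_j}\|_{C^2}\le C\epsilon t_j^{-3}. \tag{27}$$

**Sampling.** This trajectory is deterministic. Put $\eta_j=F_m(w_j)-F(w_j)$. With probability at least $1-1/m$, the following two statements hold.

1. $\|\eta_0\|\le C\varrho$, and $\|\eta_{j+1}-\eta_j\|\le C\varrho\|v_{j+1}\|_\infty$ for $j<N$.
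2. For every point $w$ of the polygonal path $w_0,\dots,w_N$, every $x\in\mathbb S$ and every $h\ge0$, the fraction of sampled neurons with $|u\cdot x|\le h$ is at most $C(h+\varrho)$.

The first follows from the bounded differences inequality for the norm of an average of independent centered vectors, and a union bound.

For the second, the sets in question are slabs in the pair $(u_j,u_{j+1})\in\mathbb R^{2d}$, and slabs form a class of finite VC dimension. Their probabilities are at most $Ch$, because $u/|u|$ has bounded density on $U$. Apply the Vapnik–Chervonenkis inequality and a union bound over the segments.

We now work on this event. The gradient of a neuron at input $x$ is $((u\cdot x)_+,\,ax\mathbf 1_{u\cdot x>0})$. Moving the neuron by at most $h\le1$ changes this gradient by at most $Ch+C\mathbf 1_{|u\cdot x|\le h}$. Therefore, if $w$ lies on the polygonal path and $\|w'-w\|_\infty\le h$, then
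$$\|J_m(w')-J_m(w)\|\le C\sqrt{h+\varrho},\qquad\|(J_m(w')-J_m(w))v\|\le C(h+\varrho)\|v\|_\infty. \tag{28}$$

**Coupling.** Let $\widehat w_j$ be the finite-width iterates. Put
$$z_j=\widehat w_j-w_j,\qquad e_j=z_j-z_{j-1},\qquad y_j=\widehat r_j-r_j,$$
with $z_0=e_0=0$ and $y_0=\eta_0$. We prove by induction that $\|y_j\|+\|e_j\|\le B\varrho$ for $j\le N$, where $B\ge1$ is chosen below. In this appendix, $C$ does not depend on $B$.

Assume the bound for $j<n$. Subtracting the two updates gives
$$e_{j+1}=\beta_je_j-\alpha_jJ_m(\widehat w_j)^\dagger y_j-\alpha_j\big(J_m(\widehat w_j)-J_m(w_j)\big)^\dagger r_j. \tag{29}$$
As long as $\|z_j\|_\infty\le\frac14$, equations (23) and (27) bound the last term at neuron $i$ by $C\epsilon t_j^{-3}|z_j^i|$. Hence
$$\|e_{j+1}\|_\infty\le\|e_j\|_\infty+CB\varrho+C\epsilon t_j^{-2}\max_{i\le j}\|e_i\|_\infty .$$
Gronwall's inequality gives $\|z_j\|_\infty\le CB\varrho t_j^2$ for $j\le n$. For small $c_1$ this is below $\frac14$, which justifies the proviso. Equation (29) also gives $\|e_n\|\le CB\varrho$, so $\|z_j\|\le CB\varrho t_j$ for $j\le n$.

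Now freeze $\bar J=J_m(w_N)$. Its squared Hilbert–Schmidt norm is at most $(\frac12+\frac1{2d})(1+C\epsilon)\le1$. Let $J_j'$ and $J_j''$ be the averages of $J_m$ over $[\widehat w_j,\widehat w_{j+1}]$ and $[w_j,w_{j+1}]$. The pair $(y_j,e_j)$ solves (11) with
$$\chi_j=-\alpha_j(J_m(\widehat w_j)-\bar J)^\dagger y_j-\alpha_j(J_m(\widehat w_j)-J_m(w_j))^\dagger r_j,$$
$$\xi_j=(J_j'-\bar J)e_{j+1}+(J_j'-J_j'')v_{j+1}+\eta_{j+1}-\eta_j .$$
By (27), every point of $[\widehat w_j,\widehat w_{j+1}]$ is within $C(\epsilon t_j^{-2-\vartheta}+B\varrho t_j^2)$ of $w_N$ in the supremum norm. Estimates (27) and (28) then give
$$\|\chi_j\|+\|\xi_j\|\le CB\varrho\Big(\sqrt\epsilon\,t_j^{-1-\vartheta/2}+\sqrt{B\varrho}\,t_j+\epsilon t_j^{-2}+\epsilon t_j^{-1-\vartheta}\Big).$$
The last assertion of Lemma B.1 yields
$$\|y_n\|+\|e_n\|\le C_4\varrho+C_4B\varrho\big(\sqrt\epsilon+\sqrt B\,c_1^2\big).$$
Take $B=2C_4$, and then take $\epsilon$ and $c_1$ small enough that the second term is at most $B\varrho/2$. This closes the induction and proves the first estimate of Theorem 4.4. The second follows from it and Theorem 4.3. ∎

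## References

- F. Bach. Breaking the curse of dimensionality with convex neural networks. *JMLR* 18, 2017.
- H. Brakhage. On ill-posed problems and the method of conjugate gradients. In *Inverse and Ill-Posed Problems*, 1987.
- L. Chizat, M. Colombo, R. Colombo and X. Fernández-Real. Quantitative convergence of Wasserstein gradient flows of kernel mean discrepancies. Preprint, 2026.
- L. Chizat, E. Oyallon and F. Bach. On lazy training in differentiable programming. *NeurIPS*, 2019.
- C. De Sa, T. D. Ahle, Y. Bulatov and C. Ré. Stochastic optimization under power-law spectra: tight bounds and shuffling analysis. arXiv:2609.36271, 2026.
- R. Gentile and G. Welper. Approximation results for gradient descent trained shallow neural networks in 1d. Preprint, 2022.
- M. Glasgow, D. Wu and J. Bruna. Propagation of chaos in one-hidden-layer neural networks beyond logarithmic time. Preprint, 2025.
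- M. Hanke, A. Neubauer and O. Scherzer. A convergence analysis of the Landweber iteration for nonlinear ill-posed problems. *Numer. Math.* 72, 1995.
- L. Hörmander. The boundary problems of physical geodesy. *Arch. Rational Mech. Anal.* 62, 1976.
- S. Hubmer and R. Ramlau. Convergence analysis of a two-point gradient method for nonlinear ill-posed problems. *Inverse Problems* 33, 2017.
- W. Krichene, K. Caluya and A. Halder. Global convergence of second-order dynamics in two-layer neural networks. Preprint, 2020.
- J. Moser. A rapidly convergent iteration method and non-linear partial differential equations, I. *Ann. Scuola Norm. Sup. Pisa* 20, 1966.
- A. Nemirovskiy and B. Polyak. Iterative methods for solving linear ill-posed problems under precise information, I and II. *Izv. Akad. Nauk SSSR Tekhn. Kibernet.*, 1984.
- M. Taylor. *Partial Differential Equations III*, second edition. Springer, 2011.
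- M. Velikanov and D. Yarotsky. Tight convergence rate bounds for optimization under power law spectral conditions. *JMLR* 25, 2024.
- J.-K. Wang, C.-H. Lin and J. Abernethy. A modular analysis of provable acceleration via Polyak's momentum: training a wide ReLU network and a deep linear network. *ICML*, 2021.
- D. Wu, V. Kungurtsev and M. Mondelli. Mean-field analysis for heavy ball methods: dropout-stability, connectivity, and global convergence. *TMLR*, 2023.
- D. Yarotsky. Corner gradient descent. arXiv:2504.12519, 2025.
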